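# Computability of Unreliable Logical Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A network of probabilistic logic nodes (PLNs) with a cut-point can recognise non-regular languages when its memory contents are exact. We determine which languages can be recognised when the language has to survive all sufficiently small errors in the nodes. The input is reliable, and the cut-point is rational but need not be isolated.

Every stochastic language is recognised by a single finite network in which all nodes, delays included, invert their outputs independently with arbitrary unknown constant probabilities below 1/2. If instead the stored probabilities other than 0 and 1 have small unknown constant errors, exactly the rational stochastic languages remain. If errors of either kind may change from step to step, however slightly, exactly the regular languages remain. This follows from a regularity theorem for products of real matrices which needs no gap around the cut-point. If all contents, including the 0's and 1's, may be changed separately, exactly the definite languages remain.

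**Key words:** computability, logical neural network, probabilistic automaton, stability, stochastic language, unreliable components.

## 1. Introduction

Neither training nor manufacture produces exact probabilities. The functions which a network can be expected to learn are therefore those which it still computes when its memories are slightly wrong.

Ludermir (1992) showed that PLN networks with a cut-point have the computability of probabilistic automata, and so exceed that of deterministic RAM networks. That paper also discusses the unreliable organs of von Neumann (1956), and it points to the stability problem of Rabin (1963) as an obstacle to understanding training. This leaves open how much of the extra power is stable. The classical theorems, which say that noisy machines recognise only regular or definite languages, do not answer the question. They assume an isolated cut-point, and that assumption alone already forces regularity.

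In this paper the question is answered without isolation for three kinds of error. A *failure* inverts the output of a node at random. A *miscalibration* changes the stored probabilities other than 0 and 1. An *arbitrary error* changes any contents. An error is *frozen* if its parameters are the same at every step, and *drifting* if they may vary. The input lines are always reliable. The following theorems are proved.

* **(Theorem 1)** Every stochastic language is recognised, with cut-point 1/2, by one network under all frozen assignments of failure rates below 1/2 to its nodes.
* **(Theorem 2)** Let $0<\eta<1/2$. Every rational stochastic language is recognised by a network whose only random nodes are coins of unknown frozen biases in $[\eta,1-\eta]$. It is also recognised by a RAM network whose nodes fail with a common unknown frozen rate in $[\eta,1/2)$.
* **(Theorems 3 and 4)** A language which is stable under drifting failures, or under drifting miscalibrations, is regular. Theorem 3 is the general statement about matrices and Theorem 4 applies it to networks.
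* **(Theorem 5)** A language which is stable under frozen arbitrary errors is definite.

Together with simple converses, they give Table 1.

| Kind of error | Frozen | Drifting |
|---|---|---|
| Failure | stochastic | regular |
| Miscalibration | rational stochastic | regular |
| Arbitrary | definite | definite |

*Table 1. The exact class of languages stably recognised by PLN networks with a rational cut-point.*

In the first two rows, the power beyond finite automata survives large errors which are constant in time, and it is destroyed by arbitrarily small errors which vary.

## 2. RAM and PLN Networks with Errors

Let $\Sigma$ be a finite alphabet and $\psi\notin\Sigma$ a start symbol. Each symbol of $\Sigma\cup\{\psi\}$ has an input line, which carries 1 exactly when that symbol is presented.

**Definition 1 -** A *PLN network* is a finite list of nodes, one of which is the output node. A node with $k\ge0$ terminals has $2^k$ *contents*, which are numbers in $[0,1]$. At each step the nodes act in order. Each outputs 1 with probability equal to the addressed content, using fresh randomness, and outputs 0 otherwise. A terminal of an *ordinary* node reads an input line or the present output of an earlier node. A *delay* node has one terminal, which reads the output given at the previous step by some node, called its source. Before step 0 all outputs are 0.

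A node without terminals is a *coin*. A node whose contents are all 0 or 1 is a *RAM node*, and a *RAM network* has only such nodes. The delay nodes in our constructions copy their terminal. Any deterministic finite state machine can be built from delays and RAM nodes with at most two terminals.

A pattern $w=a_1\cdots a_n$ is submitted by presenting $\psi$ at step 0 and $a_t$ at step $t$. Let $P(w)$ be the probability that the output node gives 1 at step $n$. The language recognised with cut-point $\lambda$ is $\{w:P(w)>\lambda\}$.

**Definition 2 -** Errors of size $\delta$ are of three kinds.

a) In a *failure*, each node $v$ receives a rate $\varepsilon_v\in[0,\delta]$. Its output is inverted with probability $\varepsilon_v$, independently of everything else. All terminals which read $v$ see the same result.

b) In a *miscalibration*, each content strictly between 0 and 1 is moved by at most $\delta$ within $[0,1]$.

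c) In an *arbitrary error*, each content is moved by at most $\delta$ within $[0,1]$.

A *frozen* error uses the same rates or contents at every step. A *drifting* error is a sequence of errors, one for each step. The sequence is fixed in advance and cannot depend on the random choices of the network.

**Definition 3 -** A network *stably recognises* $L$ with cut-point $\lambda$, for a given kind of error, if there is a $\delta>0$ such that it recognises $L$ with cut-point $\lambda$ under every error of that kind and of size $\delta$.

One content takes part in many transitions of the whole network. Perturbing a network is thus different from perturbing the entries of its transition matrices separately.

## 3. Automata Theory

Throughout, $\oplus$ is addition modulo 2, and $[E]$ is 1 if the statement $E$ is true and 0 otherwise.

**Definition 4 -** A *linear representation* consists of a real row vector $\alpha$, square matrices $A_a$ for $a\in\Sigma$, and a column vector $\beta$. It defines
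$$f(a_1\cdots a_n)=\alpha A_{a_1}\cdots A_{a_n}\beta .$$
A language of the form $\{w:f(w)>0\}$ is *stochastic*. It is *rational stochastic* if the entries can be taken rational or, equivalently, integer.

The stochastic languages are the cut-point languages of probabilistic automata (Turakainen, 1969), called weighted regular languages by Ludermir (1992). The binary patterns with more 1's than 0's form a rational stochastic language which is not regular.

A network gives a linear representation as follows. Take as states the vectors of outputs of all nodes. Let $M_\sigma$ be the transition matrix for the symbol $\sigma$, let $e$ be the unit row vector of the zero state, and let $o$ be the column vector giving the output bit of each state. Then
$$P(w)-\lambda=eM_\psi M_{a_1}\cdots M_{a_n}(o-\lambda\mathbf 1).\tag{1}$$
Each entry of $M_\sigma$ is a product with one factor $p$ or $1-p$ for each node, where $p$ is a content of that node. So the language of a network is stochastic. It is rational stochastic if the contents and the cut-point are rational.

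**Definition 5 -** A cut-point is *isolated* if $\inf_w|P(w)-\lambda|>0$. A language is *definite* if, for some $k$, the membership of patterns of length at least $k$ depends only on their last $k$ symbols.

The earlier work closest to this paper is the following. Rabin (1963) proved that an isolated cut-point gives a regular language. If in addition all transition probabilities are positive, he showed that the language is definite and stable. Paz (1971) extended this to weakly ergodic automata. Maass and Orponen (1998) and Maass and Sontag (1999) obtained regularity and definiteness for noisy analog networks, and Ben-Hur, Roitershtein and Siegelmann (2004) treated general state spaces. All these theorems assume a fixed gap between acceptance and rejection. So do the noise thresholds for formulas in von Neumann's model (Evans and Schulman, 2003). Fatmi, Kiefer, Main and Parker (2026) study the equivalence of states of labelled Markov chains under perturbations which add no transitions. For that question, in contrast with Table 1, allowing the perturbation to vary in time makes no difference.

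Several known ideas are used below.

* Hiding a signed computation in a small bias goes back to Turakainen (1969), and is familiar from gap functions (Fenner, Fortnow and Kurtz, 1994).
* Cancelling noise by signed sampling resembles the method of Temme, Bravyi and Gambetta (2017), which uses a known description of the noise.
* Theorem 2 uses the procedure of von Neumann (1951) for unbiasing a coin. Fijalkow, Gimbert, Horn and Oualhadj (2014) used it for automata with unspecified probabilities.
* Theorem 3 uses a finiteness theorem of Brown (1971), in the manner of Simon (1978).

## 4. A Recognition Method Based on Parity

If a bit $T$ is inverted independently with probability $\varepsilon<1/2$, then $E(-1)^T$ is multiplied by the positive number $1-2\varepsilon$. The method of this section arranges for failures to act only through such factors.

### 4.1 Structure of the network

A *module* on the bits $x\in\{0,1\}^k$ is a list of ordinary nodes, each with at most two terminals, which read $x$ and one another. One of them gives the output $T$. The module *realises* a function $W:\{0,1\}^k\to\mathbb R$ if, for every assignment of failure rates in $[0,1/2)$ to its nodes, there is a $c>0$ such that
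$$E[(-1)^T\mid x]=c\,W(x)\qquad\text{for all }x .$$

**Lemma 1.** *Every function $W$ is realised by a module. If $W$ takes integer values, only the contents 0, 1 and 1/2 are needed.*

**Proof**

Three operations are available.

a) Suppose $W$ depends on at most two bits, and put $K=\max(1,\max|W|)$. A single node with contents $(1-W/K)/2$ realises $W$, with $c=(1-2\varepsilon)/K$. If $W$ takes values in $\{-1,0,1\}$, the contents lie in $\{0,1/2,1\}$.

b) Suppose two disjoint modules realise $W_1$ and $W_2$. Their outputs are independent given $x$, so joining them by a $\oplus$ node realises $W_1W_2$.

c) Suppose a module realises $W(x,z)$, where $z$ is one bit. Supplying $z$ from a new coin with content 1/2 realises $W(x,0)+W(x,1)$, because this coin remains fair under failures.

For $y\in\{0,1\}^k$ and real $b$ we have, with $0^0=1$,
$$1+(b-1)[x=y]=\sum_{z\in\{0,1\}}(b-1)^z\prod_{i=1}^k[\,z=0\text{ or }x_i=y_i\,].$$
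The right side is realised by (a), (b) and (c). Taking $b=W(y)$ and multiplying over all $y$ gives $W$.

If $W$ takes only the values 0 and 1, every factor used has values in $\{-1,0,1\}$, so only the three stated contents occur. Any integer function can be written as $\sum_{s,r}(-1)^sW_0(x,s,r)$, where $s$ is a bit, $r$ is a long enough string of bits, and $W_0$ takes the values 0 and 1. This proves the second statement. ∎

Now let $(\alpha,A,\beta)$ be a linear representation indexed by $\{0,1\}^m$, and write $\chi_q(x)=(-1)^{q\cdot x}$. For $x,y\in\{0,1\}^m$ and $a\in\Sigma$ put
$$W(\psi,y,x)=\sum_q\alpha(q)\chi_q(x),\qquad W(a,y,x)=\sum_{q,q'}\chi_q(y)A_a(q,q')\chi_{q'}(x),$$
$$W'(\psi,y)=\alpha\beta,\qquad W'(a,y)=\sum_q\chi_q(y)\,(A_a\beta)(q).$$
The first argument is read from the input lines. Both functions are 0 on values of the lines which encode no symbol.

The *parity network* of the representation consists of:

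1. coins $X_1,\dots,X_m$ with content 1/2;
2. delay nodes $Y_1,\dots,Y_m$, where $Y_i$ has source $X_i$;
3. a delay node $Z$, whose source is the node $S$ below;
4. disjoint modules, with outputs $T$ and $T'$, which realise $W$ and $W'$ at $y=Y$, $x=X$;
5. the node $S=Z\oplus T$ and the output node $O=1\oplus Z\oplus T'$.

### 4.2 Recognition probability

The *weight* of a path $q_0,\dots,q_n$ for the pattern $a_1\cdots a_n$ is
$$\alpha(q_0)A_{a_1}(q_0,q_1)\cdots A_{a_n}(q_{n-1},q_n)\beta(q_n).$$
The weights of all paths add up to $f(w)$.

**Lemma 2.** *Give the nodes of the parity network any failure rates in $[0,1/2)$, possibly drifting. Let $\rho_i(t)=1-2\varepsilon_{Y_i}(t)$ and $\rho(t)^q=\prod_i\rho_i(t)^{q_i}$. Then, for some $c>0$ depending on the rates and on $n$,*
$$2P(w)-1=c\sum_{q_0,\dots,q_n}\mathrm{weight}(q_0,\dots,q_n)\prod_{t=0}^{n-1}\rho(t+1)^{q_t}.\tag{2}$$

**Proof**

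The bit $O(n)$ is the sum modulo 2 of $1$, of $T(0),\dots,T(n-1)$, of $T'(n)$, and of certain failure bits of $Z$, $S$ and $O$. These failure bits are independent of the other terms, and each contributes a positive factor to $E(-1)^{O(n)}=1-2P(w)$. For $n=0$ this gives (2) at once.

Let $n\ge1$. The nodes $X_i$ and $Y_i$ do not depend on the modules. Given their outputs at all steps, the outputs of the modules are independent. Hence $2P(w)-1$ is a positive multiple of
$$E\Big[W(\psi,Y(0),X(0))\prod_{t=1}^{n-1}W(a_t,Y(t),X(t))\;W'(a_n,Y(n))\Big].$$
The first factor does not depend on $Y(0)$. The pairs $(X(t),Y(t+1))$ are independent for different $t$. Since $X(t)$ is uniform and $Y(t+1)$ is a noisy copy of it,
$$E\big[\chi_q(X(t))\,\chi_{q'}(Y(t+1))\big]=[q=q']\,\rho(t+1)^q .$$
Expanding $W$ and $W'$ gives (2). ∎

Thus failures never change one path into another. They only multiply the weight of each path by a positive number.

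## 5. From Languages to Stable Networks

**Theorem 1.** *For every stochastic language $L$ there is a PLN network, with at most two terminals per node, which recognises $L$ with cut-point 1/2 under every frozen assignment of failure rates in $[0,1/2)$. If $L$ is rational stochastic, only the contents 0, 1 and 1/2 are needed. If $L$ is regular, the network can be chosen so that the rates may also drift.*

**Proof**

*Case 1. $L$ is regular.* Encode the states of a deterministic automaton for $L$ in $\{0,1\}^m$. Let $\alpha$ indicate the initial state and let $A_a$ be the transition matrices. Let $\beta$ be $1$ on final states and $-1$ on the others. Each pattern has exactly one path of non-zero weight. By (2), $2P(w)-1$ has the sign of this weight, whatever the rates are.

*Case 2. $L$ is stochastic and the rates are frozen.* The factor attached to a path in (2) is now $\rho^{q_0+\dots+q_{n-1}}$, where the sum is taken in $\mathbb Z^m$. It is enough to find a representation of $f$ in which, for each pattern, this sum is the same for all paths of non-zero weight. As in the Manchester code, this is done by following each codeword with its complement.

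Let $(\alpha,A,\beta)$ have dimension $d$, and put $m=|\Sigma|+d$. Writing $e_a$ and $e_i$ for unit vectors, use the following distinct elements of $\{0,1\}^\Sigma\times\{0,1\}^d$:
$$\iota=(0,0),\qquad \langle i\rangle=(0,e_i),\qquad \langle a,i\rangle=(e_a,\mathbf 1-e_i).$$
Define a new representation by
$$\hat\alpha(\iota)=1,\qquad \hat\alpha\langle i\rangle=\alpha_i,\qquad \hat\beta\langle i\rangle=\beta_i,$$
$$\hat A_a(\iota,\langle j\rangle)=(\alpha A_a)_j,\qquad \hat A_a(\langle i\rangle,\langle a,i\rangle)=1,\qquad \hat A_b(\langle a,i\rangle,\langle j\rangle)=(A_aA_b)_{ij},$$
with all other entries 0.

A path of non-zero weight ends in some $\langle j\rangle$. It therefore starts in some $\langle i\rangle$ if $n$ is even, and in $\iota$ if $n$ is odd. In both cases the weights add up to $f(w)$.

Apart from a possible initial $\iota$, the sequence $q_0,\dots,q_{n-1}$ splits into consecutive pairs $\langle i\rangle,\langle a_t,i\rangle$. The positions $t$ of the pairs depend only on $n$. Each pair has sum $(e_{a_t},\mathbf 1)$, which does not depend on $i$. So (2) shows that $2P(w)-1$ is a positive multiple of $f(w)$.

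If the original representation has integer entries, then $W$ and $W'$ take integer values, and Lemma 1 gives the statement about contents. ∎

Theorem 1 uses exact contents, and in particular fair coins. The next theorem shows that no known probability other than 0 and 1 is needed for rational stochastic languages. In part (b), the failures of deterministic gates are the only source of randomness.

**Theorem 2.** *Let $L$ be rational stochastic and let $0<\eta<1/2$.*

*a) There is a network of coins and RAM nodes which recognises $L$ with cut-point 1/2 for every frozen choice of the contents of the coins in $[\eta,1-\eta]$.*

*b) There is a RAM network which recognises $L$ with cut-point 1/2 whenever all its nodes fail with the same frozen rate $\varepsilon\in[\eta,1/2)$.*

*In both networks every node has at most two terminals.*

**Proof**

a) Take an integer representation for $L$ and replace $f$ by $2f-1$, which also has an integer representation $(\alpha,A,\beta)$. Now $f\ge1$ on $L$ and $f\le-1$ outside $L$. Put
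$$B_a=\begin{pmatrix}0&\alpha A_a&\alpha A_a\beta\\0&A_a&A_a\beta\\0&0&0\end{pmatrix}.$$
For a non-empty pattern, $f(w)$ is the upper right entry of $B_{a_1}\cdots B_{a_n}$. Choose $k\ge1$ with $2^k\ge\sum_j|B_a(i,j)|$ for all $a$ and $i$.

Define a deterministic automaton $G$ over the alphabet $\Sigma\times\{0,1\}^k$. Its states are a dead state and the pairs $(i,s)$, where $i$ is an index and $s=\pm1$. It starts at the first index with $s=1$. From $(i,s)$ under the symbol $a$, exactly $|B_a(i,j)|$ of the strings in $\{0,1\}^k$ lead to $(j,\,s\cdot\operatorname{sign}B_a(i,j))$. The other strings lead to the dead state, which is never left.

The *value* of $(i,s)$ is $s$ when $i$ is the last index. The initial state is never re-entered, and has value $1$ or $-1$ according as the empty pattern is in $L$ or not. All other states have value 0. Let $g(w)$ be the sum, over all strings $r_1,\dots,r_n$, of the value reached on $(a_1,r_1)\cdots(a_n,r_n)$. Then $g=f$ on non-empty patterns. Hence $g\ge1$ on $L$ and $g\le-1$ outside $L$.

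The network has $2k$ *working* coins and $K$ *masking* coins, where $(1-2\eta)^K<\eta^{4k}$. The rest is a deterministic machine which acts as follows.

1. Round $j$ consists of steps $2j-2$ and $2j-1$. It succeeds if every working coin gives different outputs at these two steps. The $2k$ outputs at step $2j-1$ then serve as $r_{2j-1}$ and $r_{2j}$ in a simulation of $G$.
2. At step $n$, let $R$ be the value of the present state of $G$ if all $\lceil n/2\rceil$ completed rounds succeeded. Otherwise let $R=0$.
3. The output is 1 if $R=1$ and 0 if $R=-1$. If $R=0$, it is the parity $H$ of all outputs of the masking coins at steps $0,\dots,n$.

Let the working coins have contents $p_i$. Every successful outcome of a round has the same probability $\kappa=\prod_ip_i(1-p_i)\ge\eta^{4k}$. So
$$E R=\kappa^{\lceil n/2\rceil}\,2^{k[n\text{ odd}]}\,g(w),\qquad |ER|\ge\eta^{4k(n+1)} .$$
The bit $H$ is independent of $R$, and therefore
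$$2P(w)-1=ER-\Pr(R=0)\,E(-1)^H .$$
Since $|E(-1)^H|\le(1-2\eta)^{K(n+1)}<|ER|$, the left side has the sign of $g(w)$.

b) Let $N$ be the network of (a). Replace the content of each coin by 0. Under failures it becomes a coin of bias $\varepsilon\in[\eta,1-\eta]$.

For every other node $v$ of $N$ add three nodes: a node $v_1$ without terminals which stores 0, a node $v_2$ which copies $v_1$, and the node $v_3=v\oplus v_2$. Every terminal of $N$ which read $v$ now reads $v_3$.

At a given step, let $\zeta$ be the output of $v_2$, and let $\xi$ be the sum modulo 2 of the failure bits of $v$ and $v_3$. These two bits are independent, and each equals 1 with probability $\gamma=2\varepsilon(1-\varepsilon)<1/2$. The node $v_3$ outputs the addressed content of $v$ plus $\xi\oplus\zeta$. Moreover
$$E\big[(-1)^\zeta[\xi\oplus\zeta=1]\big]=0,\qquad E\big[(-1)^\zeta[\xi\oplus\zeta=0]\big]=1-2\gamma>0.\tag{3}$$

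Finally, use a chain of $\oplus$ nodes and one delay to accumulate the parity of all bits $\zeta$, over all $v$ and all steps so far. The new output is this parity added to the output of $v_3$, for $v$ the output node of $N$.

Failures of these last nodes multiply the expected sign of the output by a positive number. The pairs $(\xi,\zeta)$ for different nodes and steps are independent of one another and of the coins, and the simulation of $N$ depends on each pair only through $\xi\oplus\zeta$. By (3), only the runs in which every $\xi\oplus\zeta$ is 0 contribute to the expected sign. So $2P(w)-1$ is a positive multiple of the same quantity for $N$ with coins of bias $\varepsilon$, and (a) applies. ∎

The lower bound on $\varepsilon$ in (b) cannot be removed. If one RAM network recognised $L$ with cut-point 1/2 for all small $\varepsilon>0$, then letting $\varepsilon\to0$ for each pattern would show that $L$ is regular.

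## 6. From Stable Networks to Languages

Stability under drift does not imply that the cut-point is isolated. Consider a network which outputs the parity of its input bits together with all outputs of a coin of content 1/4. It recognises the parity language under every drifting miscalibration of size less than 1/4, although $|2P(w)-1|=2^{-n-1}$. Rabin's compactness argument therefore does not apply.

We show instead that the perturbations of a long pattern overlap, after convex combinations are taken, with those of a shorter one.

**Lemma 3.** *Let $\mathcal A$ be a finite-dimensional associative real algebra, not necessarily with identity, and let $\Gamma$ be a finite alphabet. For each non-empty word $x$ over $\Gamma$ let $C_x$ be a non-empty open convex subset of $\mathcal A$, and suppose that $C_xC_y\subseteq C_{xy}$ for all $x,y$. Then there is an $\ell$ such that, for every word $x$ of length $\ell$, some shorter non-empty word $y$ satisfies $C_x\cap C_y\ne\emptyset$.*

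**Proof**

The proof is by induction on $d=\dim\mathcal A$. For $d=0$ take $\ell=2$. Let $d>0$.

*Case 1. $\mathcal A$ has no non-zero two-sided ideal of square zero.*

Then it has no non-zero nilpotent ideal. By Wedderburn's theorem it is a direct sum of simple algebras $\mathcal A_i$ with identity. Give each $\mathcal A_i$ a submultiplicative norm, with closed unit ball $B_i$. Give $\mathcal A$ the maximum norm, with unit ball $B=\prod_iB_i$. The components of an element $h$ are written $h^{(i)}$.

There is a $c>0$ such that
$$\operatorname{conv}(B_i\,h\,B_i)\supseteq c\,\|h\|\,B_i\qquad\text{for all }i\text{ and all }h\in\mathcal A_i.\tag{4}$$
To see this, let $h$ and a linear functional $\varphi$ on $\mathcal A_i$ both have norm 1. By simplicity the elements $XhY$ span $\mathcal A_i$, so $\max_{X,Y\in B_i}\varphi(XhY)>0$. By compactness this maximum has a positive lower bound $c$. Then (4) follows from the separation theorem for compact convex sets.

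Invertible elements are dense, so we can choose an invertible $g_\gamma\in C_\gamma$ for each $\gamma\in\Gamma$. Choose $\Lambda\ge1$ which bounds the norms of all $g_\gamma$ and $g_\gamma^{-1}$. Choose $s>0$ so small that, for every $\gamma$:

* $g_\gamma+sB\subseteq C_\gamma$;
* $g_\gamma$ stays in $C_\gamma$ when its components are multiplied by any scalars in $[e^{-s},e^{s}]$.

Take integers $N$ and $n\ge3$ with
$$N+1>\Big(1+\frac{\Lambda^2}{cs^2}\Big)^d,\qquad (n-2)s\ge N\log\Lambda,$$
and put $\ell=n+N$.

Let $x=\gamma_1\cdots\gamma_\ell$. For $n\le j\le\ell$ put $h_j=g_{\gamma_2}\cdots g_{\gamma_{j-1}}$. Let $\omega_i=\|h_n^{(i)}\|>0$ and $K=\prod_i\omega_iB_i$.

Multiplying by one $g_\gamma$ changes the norm of a component by a factor between $\Lambda^{-1}$ and $\Lambda$. So $\omega_i/\|h_j^{(i)}\|$ lies between $\Lambda^{-N}$ and $\Lambda^N$. Multiply the $i$th component of each of the $j-2$ factors of $h_j$ by the $(j-2)$th root of this ratio. The root lies in $[e^{-s},e^s]$, and we obtain
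$$h_j'\in C_{\gamma_2}\cdots C_{\gamma_{j-1}}\qquad\text{with}\qquad\|h_j'^{(i)}\|=\omega_i\ \text{ for all }i .$$

Put $z_j=g_{\gamma_1}h'_jg_{\gamma_j}$, so that $z_j\in\Lambda^2K$. For $X,Y\in B$, the element $z_j+s^2Xh'_jY$ is the midpoint of
$$(g_{\gamma_1}+sX)\,h'_j\,(g_{\gamma_j}+sY)\quad\text{and}\quad(g_{\gamma_1}-sX)\,h'_j\,(g_{\gamma_j}-sY).$$
It therefore lies in $C_{\gamma_1\cdots\gamma_j}$. The set $Bh_j'B$ is the Cartesian product of its components. So convexity and (4) give
$$z_j+cs^2K\subseteq C_{\gamma_1\cdots\gamma_j}.$$

These $N+1$ translates of $cs^2K$ all lie in $(\Lambda^2+cs^2)K$. Comparing volumes, two of them meet, say those with indices $j<j'$. Hence $C_{\gamma_1\cdots\gamma_j}$ meets $C_{\gamma_1\cdots\gamma_{j'}}$. If $j'<\ell$, multiply a common element on the right by an element of $C_{\gamma_{j'+1}\cdots\gamma_\ell}$. This proves the claim for $y=\gamma_1\cdots\gamma_j\gamma_{j'+1}\cdots\gamma_\ell$.

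*Case 2. $\mathcal A$ has a two-sided ideal $I\neq0$ with $I^2=0$.*

The images of the sets $C_x$ in $\mathcal A/I$ satisfy the hypotheses. Let $\ell'$ be the length given by induction. For every word $u$ of length $\ell'$ there are then a shorter non-empty word $u'$ and elements
$$P_u\in C_u,\qquad R_u\in I,\qquad\text{with}\quad P_u+R_u\in C_{u'} .$$
There are finitely many such $u$, and $C_u$ is open. So there is a $\tau>0$ such that $P_u+bR_u\in C_u$ for all $u$ and all $|b|\le\tau$. Choose $n>d$ with $d/(n-d)\le\tau^2$, and put $\ell=n\ell'$.

Let $x=u_1\cdots u_n$, where each block has length $\ell'$. Put
$$P=P_{u_1}\cdots P_{u_n},\qquad v_t=P_{u_1}\cdots P_{u_{t-1}}R_{u_t}P_{u_{t+1}}\cdots P_{u_n}.$$
Any product containing two elements of $I$ is zero. So for all real $b_1,\dots,b_n$,
$$(P_{u_1}+b_1R_{u_1})\cdots(P_{u_n}+b_nR_{u_n})=P+\sum_tb_tv_t.\tag{5}$$

We claim that some $v_t$ is a combination of the others with small coefficients. This is the usual bound on leverages in least squares. Let $\Pi$ be the orthogonal projection of $\mathbb R^n$ onto the space of linear relations among $v_1,\dots,v_n$. Its trace is at least $n-d$, so $\Pi_{tt}\ge1-d/n$ for some $t$. The $t$th column of $\Pi$ is a relation, and $\sum_j\Pi_{jt}^2=\Pi_{tt}$. With $b_j=-\Pi_{jt}/\Pi_{tt}$ for $j\ne t$, it follows that
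$$v_t=\sum_{j\ne t}b_jv_j,\qquad \sum_{j\ne t}b_j^2=\frac{1-\Pi_{tt}}{\Pi_{tt}}\le\frac d{n-d}\le\tau^2 .$$

Apply (5) with these $b_j$ and with $b_t=0$. This shows that $P+v_t\in C_x$. Apply it again with $b_t=1$ and all other coefficients 0. This shows that $P+v_t\in C_y$, where $y$ is obtained from $x$ by replacing $u_t$ with the shorter word $u_t'$. ∎

A semigroup is *locally finite* if its finitely generated subsemigroups are finite. We use the following theorem of Brown (1971). *If $\phi:S\to T$ is a homomorphism onto a locally finite semigroup, and $\phi^{-1}(t)$ is locally finite for every idempotent $t\in T$, then $S$ is locally finite.*

**Theorem 3.** *For each $a\in\Sigma$ let $U_a$ be a non-empty set of real $d\times d$ matrices. Let $\alpha$ be a row vector, $\beta$ a column vector and $L$ a language. Suppose that:*

*(i) for every non-empty $w=a_1\cdots a_n$ and all choices $M_t\in U_{a_t}$, we have $\alpha M_1\cdots M_n\beta>0$ if and only if $w\in L$;*

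*(ii) there are only finitely many different spaces among the $V_w=\operatorname{span}(U_{a_1}\cdots U_{a_n})$.*

*Then $L$ is regular.*

**Proof**

Replace each $U_a$ by a non-empty finite subset with the same span. This preserves (i) and the spaces $V_w$.

Let $C_w$ be the set of linear combinations of all the products $M_1\cdots M_n$, with $M_t\in U_{a_t}$, in which every coefficient is strictly positive. It is the image of an open orthant under a linear map onto $V_w$. So it is convex and open in $V_w$. Also $C_uC_v\subseteq C_{uv}$. By (i), for every $X\in C_w$ we have $\alpha X\beta>0$ if and only if $w\in L$.

For non-empty patterns write $u\sim v$ if $V_u=V_v$ and $C_u\cap C_v\ne\emptyset$. In that case $u$ and $v$ are both in $L$ or both outside it. The relation is preserved when the same pattern is attached to the left or to the right of $u$ and $v$. Its transitive closure $\equiv$ is therefore a congruence on $\Sigma^+$, and $L\cap\Sigma^+$ is a union of its classes. It remains to prove that $S=\Sigma^+/\equiv$ is finite.

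By (ii), the spaces $V_w$ form a finite semigroup $T$ under the product $V\cdot V'=\operatorname{span}(VV')$. The map $w\mapsto V_w$ induces a homomorphism $\phi$ of $S$ onto $T$.

An idempotent $\mathcal A$ of $T$ is closed under multiplication, so it is an algebra. Take finitely many elements of $\phi^{-1}(\mathcal A)$, and let $\Gamma$ be a set of patterns representing them. Every concatenation $x$ of members of $\Gamma$ has $V_x=\mathcal A$. So Lemma 3 applies, with $\Gamma$ regarded as an alphabet. It shows that every product of $\ell$ of the chosen elements equals a shorter product of them. They therefore generate a finite semigroup.

By Brown's theorem $S$ is locally finite. Since it is generated by $\Sigma$, it is finite. ∎

Condition (ii) cannot be dropped, since sets $U_a$ with one element give all stochastic languages. Drifting errors supply this condition.

**Theorem 4.** *If a PLN network stably recognises $L$, with any real cut-point, under drifting miscalibrations or under drifting failures, then $L$ is regular. In the second case it is enough that the delay nodes can fail.*

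**Proof**

Let $\delta<1/2$ be as in Definition 3.

*Case 1. Miscalibrations.* Let $\theta\in[0,1]^k$ list the contents which may be moved, and let $M_a(\theta)$ be the matrices in (1). Let $U_a$ be the set of these matrices as $\theta$ ranges over the miscalibrations of size $\delta$. Leave step 0 unperturbed, and put $\alpha=eM_\psi$ and $\beta=o-\lambda\mathbf 1$. Stability under drift gives (i).

The matrix $M_a(\theta)$ is affine in each coordinate of $\theta$ separately, and $\theta$ ranges over a box with non-empty interior. Interpolating in one coordinate at a time shows that
$$\operatorname{span}U_a=\operatorname{span}\{M_a(\theta):\theta\in\{0,1\}^k\}.$$
For $\theta\in\{0,1\}^k$ the network is deterministic, so $M_a(\theta)$ is the matrix of a map from the state set to itself. Products of such matrices are again of this form. Thus every $V_w$ is spanned by a subset of one finite set, and (ii) holds. Theorem 3 applies.

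*Case 2. Failures.* Let only the $m$ delay nodes fail, and only from step 1 onwards. Call the values which they would output in the absence of failures their *prepared* values.

Suppose that the delay nodes output $y\in\{0,1\}^m$ at a step with symbol $a$. Let $A_a(y,z)$ be the probability that the prepared values for the next step are $z$. Let $h_a(y)$ be the probability of output 1 at the present step, minus $\lambda$. Let $\alpha$ be the distribution of the prepared values for step 1. Failures act through matrices of the form
$$D=\bigotimes_{i=1}^m\begin{pmatrix}1-\varepsilon_i&\varepsilon_i\\ \varepsilon_i&1-\varepsilon_i\end{pmatrix},$$
and for $b\in\Sigma$,
$$P(a_1\cdots a_nb)-\lambda=\alpha D_1A_{a_1}D_2A_{a_2}\cdots D_nA_{a_n}D_{n+1}h_b .$$

Let $\mathcal D$ be the set of such matrices with all rates at most $\delta/2$. A product of two of them has the same form, with rates at most $\delta$. Hence the sets $U_a=\mathcal DA_a\mathcal D$ satisfy (i), with $\beta=h_b$, for the language $L_b=\{w:wb\in L\}$.

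In the basis of the characters $\chi_q$, the matrix $D$ is diagonal with entries $\prod_i(1-2\varepsilon_i)^{q_i}$. These monomials are linearly independent on a box. So $\mathcal D$ spans all diagonal matrices in this basis. It follows that $V_a$ is spanned by the matrix units at the positions where $A_a$, written in this basis, is non-zero. Then every $V_w$ is spanned by matrix units, and (ii) holds.

By Theorem 3 each $L_b$ is regular. Apart from the empty pattern, $L$ is the union of the languages $L_b\,b$, so it is regular. ∎

Theorem 3 also applies directly to weighted automata with weights of either sign. Suppose that the language $\{w:\alpha A_{a_1}\cdots A_{a_n}\beta>\lambda\}$ is unchanged when every matrix entry is multiplied, separately at each step, by any factor in $[1-\delta,1+\delta]$. Then it is regular. Indeed, adjoin a constant $1\times1$ block to each matrix in order to subtract $\lambda$. All the spaces $V_w$ are then spanned by matrix units.

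The last theorem concerns arbitrary errors. It uses the contraction property of positive matrices as Rabin (1963) did, with analytic continuation in place of isolation.

**Theorem 5.** *If a PLN network stably recognises $L$, with any real cut-point, under frozen arbitrary errors, then $L$ is definite. Conversely, every definite language is stably recognised with cut-point 1/2 under drifting arbitrary errors.*

**Proof**

Let $\theta$ list all the contents, and let $\Omega$ be the open cube in which they all lie in $(0,1)$. The matrices $M_\sigma(\theta)$ of (1) are polynomial in $\theta$. Their rows sum to 1 identically, and their entries are positive on $\Omega$.

A positive stochastic matrix strictly contracts the $\ell^1$ norm on complex row vectors with sum zero. So each point of $\Omega$ has a bounded complex neighbourhood on which all $M_\sigma(\theta)$ contract these vectors by a common factor $\kappa<1$. On this neighbourhood the vectors $eM_\psi M_{a_1}\cdots M_{a_n}$ are uniformly bounded. This follows by iterating the identity $xM-e=(x-e)M+(eM-e)$ for vectors $x$ with sum 1.

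Suppose that $L$ is not definite. For every $k$ there are then patterns $u_k$, $u'_k$ and $v_k$ with $|v_k|=k$, $u_kv_k\in L$ and $u_k'v_k\notin L$. Let $F_k(\theta)$ and $F'_k(\theta)$ be the polynomials giving $P(u_kv_k)$ and $P(u'_kv_k)$.

On the union of the above neighbourhoods, these polynomials are locally uniformly bounded and $F_k-F'_k\to0$. By Montel's theorem they have, along a subsequence, a common analytic limit $F$.

The points of $\Omega$ at distance less than $\delta$ from the original contents form a non-empty open set. On it we have $F_k>\lambda\ge F_k'$, so $F=\lambda$ there. As $\Omega$ is connected, $F=\lambda$ throughout $\Omega$. But if all contents of the output node equal some $p\in(0,1)$ with $p\neq\lambda$, then $F=p$. This is a contradiction.

For the converse, keep the last few values of the input lines in chains of delay nodes, and let one RAM node read them and decide membership. Short patterns are identified by the position of $\psi$. The output depends on at most $K$ evaluations of nodes, where $K$ does not depend on the pattern. Under errors of size $\delta$ it is wrong with probability at most $K\delta$, which is less than 1/2 for small $\delta$. ∎

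This completes Table 1.

* The first row follows from (1) and Theorems 1 and 4.
* For frozen miscalibrations, Theorem 2(a) with fair coins gives every rational stochastic language. Conversely, a stable network can be miscalibrated so that all its contents are rational, and then (1) applies.
* For drifting miscalibrations, Theorem 4 gives the upper bound. A RAM network for a regular language is not affected by them at all.
* The last row is Theorem 5.

## 7. Conclusions

The languages stably recognised by PLN networks with a rational cut-point have been determined for three kinds of error, both frozen and drifting. The power beyond finite automata does not depend on reliable nodes, nor on knowing the biases of the coins. Even a RAM network acquires it when its gates fail at a common constant rate bounded away from zero. It does depend on the errors being constant in time.

This bears on the method of training discussed by Ludermir (1992), which adjusts only the stored probabilities. By Theorem 2(a), there are networks for non-regular languages in which even large adjustments made between patterns leave the language unchanged. By Theorem 4, in every network for a non-regular language, some arbitrarily small adjustments made while a pattern is being read change its classification.

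Three limits should be noted. First, the cut-points in Section 5 cannot be isolated when the language is not regular, so those results concern computability and give no fixed margin of error. Second, we have characterised classes of languages, and have not given a test for the stability of a particular network. Third, we have not determined the stable class when frozen failures with unrelated rates and frozen miscalibrations occur together.
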